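# AI-Assisted Decision Making with Human Learning: A Short Proof of Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI system that chooses which features a person sees also determines what that person gets to learn. Noti, Donahue, Kleinberg and Oren modeled this interaction and proved that the discounted prediction error is minimized by showing the same features at every step. Their proof repeatedly modifies an arbitrary sequence of selections until it becomes stationary.

We give a direct proof. We compare the learner with a person who never learns, but whose initial squared errors have been reduced by a suitable constant factor. One exchange of summation shows that the learner does no better than this person on any sequence, and exactly as well on stationary ones. The theorem follows, together with the identity of the optimal features. The argument needs neither distinct coefficients nor convergence of the learner's beliefs to the truth.

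## 1 Introduction

Decision-support systems often choose the evidence and leave the judgment to a person. Think of a doctor who can order only a few tests per patient and lets an algorithm pick them. A familiar test will be read correctly today. A better but unfamiliar test may be misread at first, and will pay off only with practice. It seems plausible that the algorithm should sometimes combine the two, perhaps by alternating between them or by postponing the new test.

The main theorem of Noti, Donahue, Kleinberg and Oren [5, Theorem 5.5] says that, with independent features, such schedules never help: some optimal sequence of selections is *stationary*. This paper gives a simpler, self-contained proof of that theorem.

**Model Summary.** A human predicts a linear function of $n$ independent features, of which the algorithm reveals at most $k$ at each step. Hiding feature $i$ costs its *informativeness* $a_i^2$. Revealing it costs $\phi(m)d_i$, where $d_i$ is the human's initial *divergence* from the truth, $m$ counts the earlier uses of the feature, and $\phi$ is a nonincreasing learning curve. Costs at step $t$ are discounted by $\delta^t$.

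**Example.** Suppose that the doctor masters a test after one use. Test $i$ then carries a one-time fee $d_i$, paid at the time $t_0$ when it is first ordered. Replace this fee by a rent of $(1-\delta)d_i$, paid at every use. The discounted rent is at most

$$(1-\delta)\,d_i\,(\delta^{t_0}+\delta^{t_0+1}+\cdots)=\delta^{t_0}d_i,$$

which is the discounted fee. The two are equal for a test that is ordered always or never. So the replacement makes no schedule more expensive, and it preserves the cost of stationary schedules. Under rents every step poses the same problem, so a stationary schedule is optimal. That schedule is therefore also optimal under fees.

**Summary of Analytical Results.** Every learning curve admits such a rent, because $r$ additional uses of a feature take at least $r$ additional steps. Lemma 5.1 turns this observation into a one-line inequality, and Theorem 5.2 sums it over the features. These two steps are the entire proof. Section 5.3 then recovers the results of [5] on computation, patience and learning efficiency.

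## 2 Related Literature

The model and the theorem are due to Noti et al. [5], and theirs is the only earlier proof of the full statement that we know of. It has three stages. The first improves any sequence to one that is eventually constant, using convergence of the beliefs and distinctness of the $|a_i|$ (their Lemma 5.4). The second compares three sequences that differ around the last switch (their Lemma 5.6). The third iterates this comparison, passes to a limit, and moves the last switch back to time zero by induction. Our proof uses none of these stages. We do borrow the marginals $\psi$ and the series $\sum_r\delta^r\psi(r)$, which appear later in [5], in the comparison of stationary sequences with one another. Guan, Raman and Fang [2] extend the model to correlated features and show that stationary sequences can then be arbitrarily far from optimal.

A feature can be viewed as a bandit arm that improves when played. For an undiscounted finite horizon, constant policies are known to be optimal with one play per step (Heidari, Kearns and Roth [4]) and with sets of arms whose rewards add (Song et al. [7, Corollary 1]). The best constant policy there depends on the horizon, so the discounted theorem does not follow by averaging over horizons (see Section 6).

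The closest idea comes from discounted bandits. The quantity $a_i^2-\lambda d_i$ below is the Gittins index [1] of feature $i$ before its first use. Bounding an arm's reward by a charge per play is the idea behind Weber's proof of the index theorem [8], and Lemma 5.1 is the form that his bound takes for a deterministic improving arm. The lemma can also be read as a case of Chebyshev's sum inequality [3], for the sequences $\delta^{t_m-m}$ and $\phi(m)$ with weights $\delta^m$. With several plays per step the index rule can fail, and Pandelis and Teneketzis [6] give a sufficient condition for its optimality.

Our contribution is to observe that this one bound gives the whole theorem for every $k$, and to derive it without indices, stopping times or dynamic programming. None of the cited results is used in the proofs below.

## 3 Model and Preliminaries

We work in the model of [5]. The outcome is $y=c+\sum_{i=1}^n a_ix_i$, where the features $x_i$ are independent with mean zero and variance one.

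### 3.1 The Human

At step $t=0,1,\dots$ the human sees the features in a set $A_t\subseteq[n]$ and predicts $\bar c+\sum_{i\in A_t}h_{i,t}x_i$, where $h_{i,t}$ is their current belief about $a_i$. The variables $1,x_1,\dots,x_n$ are orthonormal, so the mean squared error is

$$(c-\bar c)^2+\sum_{i\notin A_t}a_i^2+\sum_{i\in A_t}(a_i-h_{i,t})^2 .$$

Write $d_i=(a_i-h_{i,0})^2$, and let $m_i(t)$ be the number of steps $s<t$ with $i\in A_s$.

**Definition 3.1.** Learning is *$\phi$-convergent* if $(a_i-h_{i,t})^2=\phi(m_i(t))\,d_i$ for all $i$ and $t$, where $\phi:\{0,1,\dots\}\to[0,1]$ is nonincreasing, starts at $\phi(0)=1$, and tends to $0$.

### 3.2 The Algorithm

The algorithm has a budget $k$ and a patience parameter $\delta\in(0,1)$. A set is *feasible* if it contains at most $k$ features. The algorithm chooses a sequence $\mathcal S=(A_t)_{t=0}^\infty$ of feasible sets so as to minimize the discounted error

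$$L(\mathcal S)=\sum_{t=0}^\infty\delta^t\Big((c-\bar c)^2+\sum_{i\notin A_t}a_i^2+\sum_{i\in A_t}\phi(m_i(t))\,d_i\Big).\tag{1}$$

The sequence is *stationary* if all the $A_t$ are equal.

## 4 Warm-up: A Human Who Does Not Learn

Fix $\lambda\in[0,1]$ and consider a human whose divergence on feature $i$ is permanently $\lambda d_i$. When shown a set $A$, this human has error

$$M_\lambda(A)=(c-\bar c)^2+\sum_{i\notin A}a_i^2+\sum_{i\in A}\lambda\, d_i .\tag{2}$$

The error does not depend on earlier selections, so it is optimal to repeat a feasible set that minimizes $M_\lambda$. We now choose $\lambda$ so that the same set is optimal for the learner.

## 5 Feature Selection for a Human Who Learns

Let $\psi(r)=\phi(r-1)-\phi(r)\ge0$ be the improvement due to the $r$-th use of a feature, and set

$$\lambda=1-\sum_{r=1}^\infty\delta^r\psi(r).\tag{3}$$

Since $\sum_r\psi(r)\le1$, we have $\lambda\in[0,1]$. In the example of Section 1, $\lambda=1-\delta$.

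### 5.1 The Cost of a Single Feature

The following lemma says that a rent of $\lambda d_i$ per use never exceeds, in discounted total, the true cost of using feature $i$.

**Lemma 5.1.** *For every sequence $\mathcal S$ and every feature $i$,*

$$\sum_{t:\ i\in A_t}\delta^t\big(\phi(m_i(t))-\lambda\big)\ \ge\ 0,$$

*with equality if $\mathcal S$ is stationary.*

*Proof.* Let $t_0<t_1<\cdots$ be the steps at which $i$ is selected, so that $m_i(t_m)=m$. If there are only finitely many, set the remaining $t_m$ to $\infty$, with $\delta^\infty=0$. We have $1-\phi(m)=\sum_{r=1}^m\psi(r)$ and $t_{j+r}\ge t_j+r$. Exchanging two sums of nonnegative terms and writing $m=j+r$ gives

$$\sum_{m\ge0}\delta^{t_m}\big(1-\phi(m)\big)
=\sum_{r\ge1}\psi(r)\sum_{j\ge0}\delta^{t_{j+r}}
\ \le\ \sum_{r\ge1}\psi(r)\sum_{j\ge0}\delta^{t_j+r}
=(1-\lambda)\sum_{j\ge0}\delta^{t_j}.$$

Both ends are finite, and the right end minus the left end is the sum in the statement. If $\mathcal S$ is stationary, then either $t_m=m$ for all $m$ or $t_m=\infty$ for all $m$. In both cases $t_{j+r}=t_j+r$, so equality holds. ∎

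### 5.2 Optimality of Stationary Sequences

**Theorem 5.2.** *Suppose that learning is $\phi$-convergent, and let $A^*$ minimize $M_\lambda$ among the finitely many feasible sets. Then the stationary sequence $\mathcal S^*=(A^*,A^*,\dots)$ minimizes $L$ over all sequences of feasible sets.*

*Proof.* By (1) and (2), every such sequence $\mathcal S$ satisfies

$$L(\mathcal S)-\sum_{t=0}^\infty\delta^tM_\lambda(A_t)=\sum_{i=1}^n d_i\sum_{t:\ i\in A_t}\delta^t\big(\phi(m_i(t))-\lambda\big).$$

By Lemma 5.1 this is nonnegative, and it is zero for $\mathcal S^*$. Hence

$$L(\mathcal S)\ \ge\ \sum_{t=0}^\infty\delta^tM_\lambda(A_t)\ \ge\ \sum_{t=0}^\infty\delta^tM_\lambda(A^*)\ =\ L(\mathcal S^*).\qquad ∎$$

### 5.3 Which Features Are Selected?

The proof of the main theorem is complete, and we turn to its consequences. For an optimal $\mathcal S$, both inequalities in the last display are tight, so every $A_t$ minimizes $M_\lambda$. In particular, if the minimizer is unique, then $\mathcal S^*$ is the only optimal sequence.

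Let $I(A)=\sum_{i\in A}a_i^2$ be the informativeness of a set, and let $D(A)=\sum_{i\in A}d_i$. Minimizing $M_\lambda(A)$ is the same as maximizing

$$I(A)-\lambda D(A)=\sum_{i\in A}(a_i^2-\lambda d_i).$$

Thus $A^*$ is obtained by taking the $k$ largest values $a_i^2-\lambda d_i$ and discarding those that are not positive. Given $\lambda$, this takes $O(n\log n)$ time, as in [5, Proposition 5.7].

Patience and learning affect this choice only through $\lambda$, so Theorem 5.11 and Proposition 5.15 of [5] have a common proof.

**Corollary 5.3.** *The informativeness of the set used by an optimal stationary sequence weakly increases when $\delta$ increases, and also when $\phi$ is replaced by a different learning curve that is nowhere larger. For fixed $\phi$ and all $\delta$ close enough to $1$, this set has maximum informativeness among feasible sets.*

*Proof.* Let $A$ and $A'$ be optimal for $\lambda$ and $\lambda'$ respectively, where $0\le\lambda'<\lambda$. Put $\Delta=D(A')-D(A)$. The two optimality conditions give

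$$\lambda'\Delta\ \le\ I(A')-I(A)\ \le\ \lambda\Delta .$$

This forces $\Delta\ge0$, and therefore $I(A')\ge I(A)$.

Since $\phi$ tends to $0$, we have $\sum_r\psi(r)=1$. By (3), $\lambda$ is then strictly decreasing in $\delta$ and tends to $0$ as $\delta\to1$. Rearranging (3) gives $\lambda=(1-\delta)\sum_{m\ge0}\delta^m\phi(m)$, so lowering $\phi$ also strictly lowers $\lambda$. This proves both monotonicity statements. Finally, there are finitely many feasible sets, so for small enough $\lambda$ every maximizer of $I-\lambda D$ maximizes $I$. ∎

## 6 Discussion

For the purpose of choosing features, a learning human can be replaced by a fixed one whose divergences are scaled by $\lambda$. This reduction uses little of the model. The proof of Theorem 5.2 allows ties among the $|a_i|$, and it never uses $\phi(m)\to0$, so it covers learners whose progress stalls. It also applies when each feature has its own curve $\phi_i$, with a corresponding $\lambda_i$ in (2), and when the budget is replaced by any fixed nonempty family of allowed sets.

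Geometric discounting enters through the identity $\delta^{t+r}=\delta^t\delta^r$, and it cannot be replaced by arbitrary nonincreasing weights. Take $k=1$, $a=(3,2)$, initial beliefs $(0,2)$, and a human who learns in one use. Relative to showing nothing, feature 1 saves $0$ on its first use and $9$ on each later use, while feature 2 always saves $4$. Under the time weights $(3,1,1,0,0,\dots)$, repeating feature 1 saves $18$ and repeating feature 2 saves $20$, but the schedule $2,1,1$ saves $21$. These weights are a positive combination of the undiscounted horizons $1$ and $3$. Stationarity for each finite horizon therefore does not pass to mixtures of horizons in general.

## References

[1] J. C. Gittins. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society, Series B*, 41:148–177, 1979.

[2] Y. Guan, N. Raman and F. Fang. Human decision-making with AI assistance under correlated features. arXiv:2606.20628, 2026.

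[3] G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*. Cambridge University Press, 1934.

[4] H. Heidari, M. Kearns and A. Roth. Tight policy regret bounds for improving and decaying bandits. In *IJCAI*, 2016.

[5] G. Noti, K. Donahue, J. Kleinberg and S. Oren. AI-assisted decision making with human learning. In *EC*, 2025. Statement numbers refer to the full version, arXiv:2502.13062.

[6] D. G. Pandelis and D. Teneketzis. On the optimality of the Gittins index rule for multi-armed bandits with multiple plays. *Mathematical Methods of Operations Research*, 50:449–461, 1999.

[7] S. Song, Y. Yoon, S. Wang, W. Chen and J. Ok. Combinatorial rising bandits. In *ICLR*, 2026. arXiv:2412.00798.

[8] R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2:1024–1033, 1992.
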